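# Convergence without comparison for the explicit-impulse scheme of zero-sum stochastic impulse games in finite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the double-obstacle inequality of a zero-sum stochastic game in which both players use impulse controls, and its explicit-impulse scheme with time step $h$. The known convergence proof needs a comparison principle, which fails for some intervention costs. We assume periodic data, time-independent costs and no profitable terminal impulse. In any dimension, we prove that the scheme converges uniformly with no further condition on the costs, provided that the space stencil is $o(\sqrt h)$ and the impulse mesh is $o(h)$. The limit is the only viscosity solution satisfying an admissibility condition that depends on the sign of the time derivative. It follows that the inequality has either one solution or a continuum. In contrast, the correction term used to make each time step linear can destroy convergence, even for smooth data and nondegenerate noise. This happens in dimension one if the term includes the running reward, and in dimension two if it includes only the diffusion.

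## 1 Introduction

In a zero-sum impulse game, two players shift a diffusion at times of their choice, and each pays the cost of a shift to the other. Cosso [4] and El Asri and Mazid [7] studied these games by viscosity methods. El Asri and Zolome [8] proposed to compute their value by an explicit-impulse scheme, adapting the one-player methods of [1, 2]. Their convergence proof follows Barles and Souganidis [3], and so rests on a comparison principle.

*1.1. Background for the study.* Throughout, $t$ is the time remaining until the horizon. The Hamilton–Jacobi–Bellman–Isaacs (HJBI) inequality is

$$
\max\big\{\min[u_t-\mathcal Lu-f,\;u-H^cu],\;u-H^\chi u\big\}=0\quad(0<t<T),\qquad u(0,\cdot)=g, \tag{1.1}
$$

where $\mathcal Lu=b\cdot Du+\frac12\operatorname{tr}(\sigma\sigma^*D^2u)$ and

$$
H^cu(t,x)=\sup_{\xi\in\mathcal U}[u(t,x+\xi)-c(\xi)],\qquad H^\chi u(t,x)=\inf_{\eta\in\mathcal V}[u(t,x+\eta)+\chi(\eta)].
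$$

The comparison theorem of [4] requires, for some $\varepsilon_0>0$,

$$
c(\xi_1+\eta+\xi_2)\le c(\xi_1)-\chi(\eta)+c(\xi_2)-\varepsilon_0 . \tag{1.2}
$$

This condition is also assumed in [8]. It plays the role of the no-free-loop condition for switching games [6].

Taking $\xi_1=\xi_2=0$ in (1.2) gives $c(\eta)+\chi(\eta)<2c(0)$. The numerical experiment of [8] uses $c(\xi)=\chi(\xi)=0.1+|\xi|$, which violates this. With equal costs a player can undo the opponent's move at no net cost, and (1.1) may have many solutions (Section 2.3). The scheme, however, has exactly one solution for each $h$. We therefore ask: *does the scheme converge when the equation does not determine its limit, and which solution does it choose?*

*1.2. Contribution.* We answer this for periodic data and time-independent costs, under Assumptions 2.1 and 3.1.

- The scheme converges uniformly, and its limit is the unique *admissible* solution of (1.1) (Theorem 3.1). Neither (1.2), subadditivity nor positivity of the costs is needed, and the diffusion may degenerate.
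- Adding a constant $K$ to $f$ only adds $Kt$ to the solutions of (1.1), but it can change which one is selected. As $K$ varies, the selection moves continuously between the upper and lower envelopes of all solutions (Theorem 4.1).
- In [8, Section 3.3 and Remark 3.2], a term $o_i^n$ is added to both obstacles so that each step becomes a linear system. The corrected scheme can diverge (Theorem 5.1 and Corollary 5.1).

Proposition 5.1 shows that periodicity cannot simply be dropped.

The reason for convergence is that an impulse in the scheme uses up one time step, during which the dynamics and the reward are frozen. This delay favours the minimizer where the value increases with $t$, and the maximizer where it decreases. A similar distinction, by the sign of the value, underlies Everett's recursive games [9] and their treatment by Sorin and Vigeral [11]. See also Li and Venel [10] for infinite state spaces.

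Here the delay gives a margin of order $h$ only, and we must use it in a second-order comparison between nonsmooth functions. We do so by a blow-up at a scale between the stencil width and $\sqrt h$. The divergence example lets the players dominate at alternating scales, an idea from the long-horizon counterexamples of Vigeral [12] and Ziliotto [13].

*1.3. Organization of the paper.* Section 2 defines admissible solutions and proves their uniqueness. Section 3 proves convergence. Section 4 treats the extremal solutions, Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Assumptions and formulation of the problem

### 2.1 The data of the game

All functions have a common period in each space variable, and $\mathbb T$ is the corresponding $d$-dimensional torus.

**Assumption 2.1.**

- $[\mathbf H_{b,\sigma}]$ $b$ and $\sigma$ are continuous on $[0,T]\times\mathbb T$, and Lipschitz in $x$ uniformly in $t$.
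- $[\mathbf H_f]$ $f$ is continuous on $[0,T]\times\mathbb T$ and $g$ is continuous on $\mathbb T$.
- $[\mathbf H_{c,\chi}]$ $c,\chi:\mathbb T\to(-\infty,+\infty]$ are lower semicontinuous, and $\mathcal U=\{c<\infty\}$ and $\mathcal V=\{\chi<\infty\}$ are nonempty.
- $[\mathbf H_g]$ $H^cg\le g\le H^\chi g$.

Any cost that is bounded below on a nonempty subset of $\mathbb R^d$ fits $[\mathbf H_{c,\chi}]$. Take its infimum over each class modulo the period, and then the lower semicontinuous envelope. This does not change the intervention operator on continuous periodic functions.

### 2.2 The HJBI quasi-variational inequality

**Definition 2.1.** A *subsolution* is a bounded upper semicontinuous function $u$ on $[0,T)\times\mathbb T$, with $u(0,\cdot)\le g$, such that

$$
\max\{\min[\phi_t-\mathcal L\phi-f,\;u-H^cu],\;u-H^\chi u\}\le0
$$

at every local maximum of $u-\phi$ with $t>0$ and $\phi$ smooth. *Supersolutions* are defined with lower semicontinuity, local minima and the reverse inequalities. A *solution* is both.

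### 2.3 An example of non-uniqueness

Let $d=1$, $b=\sigma=0$, $c=\chi\equiv2$ and $f=g=\cos x$. Let $\Pi$ be the projection of $\mathbb R$ onto $[-1,1]$. For $|K|\le1$ put

$$
v_K(t,x)=\Pi\big(\cos x+t(\cos x+K)\big). \tag{2.1}
$$

Since $v_K(t,0)=1$ and $v_K(t,\pi)=-1$, we have $H^cv_K=-1$ and $H^\chi v_K=1$. For each $x$, the function $v_K$ solves $v_t=f+K$ with these two obstacles. Hence the functions $v_K-Kt$ are distinct solutions of (1.1).

### 2.4 Admissible solutions

Let $u$ be upper semicontinuous and bounded above, and let $w$ be lower semicontinuous and bounded below. We allow $u=-\infty$ and $w=+\infty$. Define the upper semicontinuous function

$$
\Phi[u,w](t,s,z)=\max_{y\in\mathbb T}\,[u(t,y+z)-w(s,y)].
$$

With $\Sigma=\sigma(t,y+z)-\sigma(s,y)$, define also

$$
\mathcal G(t,s,z,q,X)=\max_{y\in\mathbb T}\Big\{f(t,y+z)-f(s,y)+\big(b(t,y+z)-b(s,y)\big)\cdot q+\tfrac12\operatorname{tr}(\Sigma\Sigma^*X)\Big\}.
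$$

A *test* for $(u,w)$ is a smooth function $\psi(t,s,z)$ together with a point of $(0,T)^2\times\mathbb R^d$ where $\Phi[u,w]-\psi$ has a finite local maximum. The pair *passes* the test if, at that point,

$$
\psi_t+\psi_s\le\mathcal G(t,s,z,D\psi,D^2\psi), \tag{2.2}
$$

where $D$ acts on $z$. This is the inequality that doubling of variables gives when there are no obstacles. By adding a quartic to $\psi$, we may always assume that the maximum is strict.

**Definition 2.2.** A subsolution $u$ is *admissible* if, for every supersolution $w$, the pair $(u,w)$ passes every test with $\psi_t>0$. A supersolution $w$ is *admissible* if, for every subsolution $u$, the pair $(u,w)$ passes every test with $\psi_s>0$. An *admissible solution* is both.

Formally $\psi_t=u_t$ and $\psi_s=-w_s$. An admissible solution thus behaves like the smallest solution where it increases, and like the largest where it decreases.

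**Lemma 2.1.** *If $u(0,\cdot)\le w(0,\cdot)$ and $(u,w)$ passes every test with $\psi_t+\psi_s>0$, then $u\le w$.*

*Proof.* Suppose not, and let

$$
\psi=\frac{\delta}{T-t}+\frac{\delta}{T-s}+\frac{(t-s)^2}{\nu}+\frac{|z|^2}{\varepsilon}.
$$

For small fixed $\delta>0$, the maximum of $\Phi-\psi$ on $[0,T)^2\times\mathbb R^d$ exceeds a positive constant independent of $\nu$ and $\varepsilon$. By the usual penalization argument [5, Proposition 3.7], maximizers converge along a sequence $\nu\to0$ to a point $(t_\varepsilon,t_\varepsilon,z_\varepsilon)$, and $|z_\varepsilon|^2/\varepsilon\to0$ as $\varepsilon\to0$.

Since $\Phi(0,0,0)\le0$, upper semicontinuity gives $t_\varepsilon>0$ for small $\varepsilon$. So (2.2) applies for small $\nu$, and letting $\nu\to0$ gives

$$
2\delta/T^2\le\max_y|f(t_\varepsilon,y+z_\varepsilon)-f(t_\varepsilon,y)|+C|z_\varepsilon|^2/\varepsilon .
$$

The right side tends to zero, a contradiction. ∎

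**Theorem 2.1.** *Under Assumption 2.1, every admissible subsolution lies below every admissible supersolution.*

*Proof.* If $\psi_t+\psi_s>0$, then $\psi_t>0$ or $\psi_s>0$. In either case the test is passed, so Lemma 2.1 applies. ∎

## 3 Discretization and numerical approximation

### 3.1 Grid and intervention operators

Let $h=T/N$ and $\mathbb K=(\Delta x\,\mathbb Z)^d$, where $\Delta x$ depends on $h$ and divides the period. A *node* is a point of $\{0,h,\dots,T\}\times\mathbb K$. For $x\in\mathbb K$, multilinear interpolation reads

$$
\tilde\phi(x+\xi)=\sum_{e\in\mathbb K}p_e(\xi)\,\phi(x+e).
$$

The $p_e(\xi)$ are probability weights with mean $\xi$, supported in $|e-\xi|\le\sqrt d\,\Delta x$. We set

$$
H^c_h\phi(x)=\max_{\xi\in\mathcal U^h}[\tilde\phi(x+\xi)-c(\xi)],\qquad H^\chi_h\phi(x)=\min_{\eta\in\mathcal V^h}[\tilde\phi(x+\eta)+\chi(\eta)],
$$

$$
A_h\phi(t,x)=\sum_{e\in\mathbb K}\mu_e(t,x)\,[\phi(t,x+e)-\phi(t,x)].
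$$

**Assumption 3.1.**

1. The weights $\mu_e\ge0$ are periodic and vanish for $|e|>\ell$, where $\Delta x\le\ell=o(\sqrt h)$. Moreover $\sum\mu_ee=0$, and $\sum\mu_e\,ee^*-\sigma\sigma^*\to0$ uniformly.
2. The sets $\mathcal U^h\subset\mathcal U$ and $\mathcal V^h\subset\mathcal V$ are finite. There is $\omega=o(h)$ such that each $\xi\in\mathcal U$ has an approximant $\xi'\in\mathcal U^h$ with $|\xi'-\xi|\le\omega$ and $c(\xi')\le c(\xi)+\omega$. The same holds for $\mathcal V$ and $\chi$.

For $d=1$, the three-point stencil of [8] satisfies (1) whenever $\Delta x^2=o(h)$. In any dimension one may take

$$
A_h\phi=\sum_j\frac{\tilde\phi(x+\nu\sigma_j)-2\phi(x)+\tilde\phi(x-\nu\sigma_j)}{2\nu^2},\qquad \Delta x\ll\nu\ll\sqrt h,
$$

where the $\sigma_j$ are the columns of $\sigma$. For (2), cover $\mathbb T$ by small closed cubes and keep a minimizer of the cost in each cube where the minimum is finite.

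Suppose that $\phi$ is Lipschitz and semiconvex, both with constant $C$. Then $\tilde\phi\ge\phi-Cd\,\Delta x^2$, so on $\mathbb K$

$$
H^c_h\phi\ge H^c\phi-o(h),\qquad H^\chi_h\phi\ge H^\chi\phi-o(h),\qquad A_h\phi\ge-O(1). \tag{3.1}
$$

These bounds depend on $\phi$ only through $C$. The corresponding upper bounds hold for semiconcave $\phi$.

### 3.2 The numerical approximation scheme

Put

$$
S_hu(t,x)=\frac{u(t,x)-\tilde u(t-h,\,x+hb(t,x))}{h}-A_hu(t,x)-f(t,x).
$$

The scheme of [8, Section 3.3], before the correction term is added, is $u^h(0,\cdot)=g$ and, at nodes with $t>0$,

$$
\max\Big\{\min\big[S_hu^h(t,x),\;u^h(t,x)-H^c_hu^h(t-h,x)\big],\;u^h(t,x)-H^\chi_hu^h(t-h,x)\Big\}=0. \tag{3.2}
$$

Assumptions 2.1 and 3.1 are in force until the end of Section 4.

#### 3.2.1 Monotonicity

**Lemma 3.1.** *The scheme has a unique solution. A discrete subsolution that starts below a discrete supersolution stays below it.*

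*Proof.* Equation (3.2) is equivalent to

$$
u(t,x)=\min\Big\{\max\Big[\frac{\tilde u(t-h,x+hb)+hf+h\sum\mu_eu(t,x+e)}{1+h\sum\mu_e},\;H^c_hu(t-h,x)\Big],\;H^\chi_hu(t-h,x)\Big\},
$$

and likewise with inequalities. The right side is nondecreasing in $u(t-h,\cdot)$, and is an order-preserving contraction in $u(t,\cdot)$. Induction on $t$ proves both claims. ∎

The scheme commutes with the addition of constants, so it is also nonexpansive in $g$ for the uniform norm.

#### 3.2.2 Stability

**Lemma 3.2.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that $|u^h(t,x)-g(x)|\le\varepsilon+C_\varepsilon t$ for all small $h$.*

*Proof.* Let $g^\lambda(x)=\max_y[g(x+y)-|y|^2/(2\lambda)]$, with $\lambda$ so small that $g\le g^\lambda\le g+\varepsilon$. This function is Lipschitz and semiconvex. It satisfies $[\mathbf H_g]$, because every translate of $g$ does.

By (3.1), the function $v=g^\lambda-\varepsilon-C_\varepsilon t$ satisfies $S_hv\le0$ and $v(t,\cdot)\le H^\chi_hv(t-h,\cdot)$ when $C_\varepsilon$ is large and $h$ is small. Hence $v\le u^h$. The upper bound follows in the same way from the inf-convolution and $H_h^c$. ∎

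#### 3.2.3 Nonlocal consistency

Let $\overline u$ and $\underline u$ be the upper and lower half-relaxed limits of $u^h$ along nodes. The next lemma is the argument of [1, 3].

**Lemma 3.3.** *$\overline u$ is a subsolution and $\underline u$ is a supersolution.*

*Proof.* By Lemma 3.2, both are bounded and equal $g$ at $t=0$. Let $\overline u-\phi$ have a strict local maximum at a point $P$ with positive time. Along a sequence $h\to0$, the function $u^h-\phi$ attains its maximum over the nodes near $P$ at $(t_h,x_h)\to P$, with $u^h(t_h,x_h)\to\overline u(P)$. Taylor's formula gives

$$
\liminf S_hu^h(t_h,x_h)\ge(\phi_t-\mathcal L\phi-f)(P).
$$

For both intervention operators we have $\limsup H_hu^h(t_h-h,x_h)\le H\overline u(P)$. For $H^\chi$, use the approximants of a fixed $\eta\in\mathcal V$. For $H^c$, extract a convergent sequence of maximizers and use the lower semicontinuity of $c$. Passing to the limit in (3.2) gives the subsolution inequality. The proof for $\underline u$ is symmetric. ∎

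#### 3.2.4 Admissibility

**Proposition 3.1.** *The subsolution $\overline u$ and the supersolution $\underline u$ are admissible.*

*Proof.* Let $w$ be a supersolution, and let $\psi$ be a test for $(\overline u,w)$ at $(t_0,s_0,z_0)$ with $\psi_t>0$. Choose a closed ball $Q\subset(0,T)^2\times\mathbb R^d$ centred at this point, on which the maximum is strict and $\psi_t\ge a>0$.

Let $y_0$ attain the maximum in $\Phi(t_0,s_0,z_0)$. Restrict $h$ to a sequence along which $u^h$, at suitable nodes tending to $(t_0,y_0+z_0)$, converges to $\overline u(t_0,y_0+z_0)$.

*Step 1: regularization.* Write $P=(t,x)$, $R=(s,y)$ and $\Psi(P,R)=\psi(t,s,x-y)$. For $\lambda>0$ let

$$
U(P)=\max_{P'\text{ node}}\Big[u^h(P')-\frac{|P-P'|^2}{2\lambda}\Big],\qquad W(R)=\inf_{R'}\Big[w(R')+\frac{|R-R'|^2}{2\lambda}\Big].
$$

Below, $P'=(t',x')$ and $R'=(s',y')$ denote any optimizers. If $(t,s,x-y)\in Q$ and $\lambda,h$ are small, they exist and lie within $O(\sqrt\lambda+h+\Delta x)$ of $P$ and $R$. In particular, their times stay away from $0$ and $T$. By the definitions,

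$$
u^h(P'+E)-u^h(P')\le U(P+E)-U(P),\qquad W(R+F)-W(R)\le w(R'+F)-w(R'), \tag{3.3}
$$

whenever $P'+E$ is a node and $R'+F$ is in the domain of $w$.

Let $(P_h,R_h)$ maximize $Z=U(P)-W(R)-\Psi(P,R)$ under the constraint $(t,s,x-y)\in Q$. By periodicity, a maximizer exists and can be taken in a fixed bounded set.

Since $U\ge u^h$ at nodes and $W\le w$, the lower limit of $\max Z$ as $(\lambda,h)\to0$ is at least $\max_Q(\Phi-\psi)$. Also $Z(P,R)\le u^h(P')-w(R')-\Psi(P,R)$. So every cluster point of $(t_h,s_h,x_h-y_h)$ maximizes $\Phi-\psi$ on $Q$, and

$$
(t_h,s_h,x_h-y_h)\to(t_0,s_0,z_0)\qquad\text{as }(\lambda,h)\to0. \tag{3.4}
$$

Fix $\lambda$ so small that this point stays away from $\partial Q$ for all small $h$. Constants may now depend on $\lambda$. Along a subsequence, $(P_h,R_h)\to(P_\lambda,R_\lambda)$ as $h\to0$.

Put $q_h=D_P\Psi(P_h,R_h)$ and $r_h=-D_R\Psi(P_h,R_h)$. Maximality, together with the semiconvexity of $U$ and $-W$, gives in a fixed neighbourhood

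$$
\begin{aligned}
|U(P)-U(P_h)-q_h\cdot(P-P_h)|&\le C|P-P_h|^2,\\
|W(R)-W(R_h)-r_h\cdot(R-R_h)|&\le C|R-R_h|^2.
\end{aligned} \tag{3.5}
$$

Choose $\vartheta=\vartheta(h)$ with $\ell=o(\vartheta)$ and $\vartheta^2=o(h)$, and let $B_h=B(P_h,\vartheta)\times B(R_h,\vartheta)$. By (3.5),

$$
Z\ge\max Z-o(h)\quad\text{on }B_h. \tag{3.6}
$$

We also have $U(P+E)\ge U(P)+(P'-P)\cdot E/\lambda-|E|^2/(2\lambda)$, and the analogous upper bound for $W$. Taking $|E|=\vartheta$ and using (3.5), we obtain on $B_h$

$$
(P'-P)/\lambda=q_h+O(\vartheta),\qquad (R-R')/\lambda=r_h+O(\vartheta). \tag{3.7}
$$

Hence $P'$ and $R'$ converge, uniformly on $B_h$, to points $P_*$ and $R_*$ within $\lambda\max_Q|\nabla\psi|$ of $P_\lambda$ and $R_\lambda$.

*Step 2: the obstacles play no role on $B_h$.* We claim that, uniformly for $(P,R)\in B_h$ and $|\xi-\xi'|\le\omega$,

$$
\tilde u^h(t'-h,x'+\xi')-u^h(P')\le w(s',y'+\xi)-w(R')-ah+o(h). \tag{3.8}
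$$

Let $z=x-y$ and $p_e(\xi')>0$. The pair $(P+(-h,e),\,R+(0,\xi))$ satisfies the constraint, because $e-\xi$ is small. By (3.6) and (3.3),

$$
u^h(t'-h,x'+e)-u^h(P')\le w(s',y'+\xi)-w(R')+\psi(t-h,s,z+e-\xi)-\psi(t,s,z)+o(h).
$$

Average with the weights $p_e(\xi')$. The terms in $\psi$ contribute $-h\psi_t+O(\omega+h^2+\Delta x^2)$, which proves (3.8).

The scheme gives $u^h(P')\le H^\chi_hu^h(t'-h,x')$. Apply (3.8) to each $\eta\in\mathcal V$ and its approximant. For small $h$ this yields

$$
H^\chi w(R')\ge w(R')+ah/2. \tag{3.9}
$$

A paraboloid touches $w$ from below at $R'$, so the supersolution inequality applies there. With (3.9), it gives $w(R')\ge H^cw(R')$, and

$$
\phi_t-\mathcal L\phi-f\ge0\ \text{ at }R'\quad\text{for every smooth }\phi\text{ touching }w\text{ from below at }R'. \tag{3.10}
$$

Now apply (3.8) with $\xi=\xi'\in\mathcal U^h$. Since $w(R')\ge H^cw(R')$, we get $H^c_hu^h(t'-h,x')<u^h(P')$. The scheme then forces

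$$
S_hu^h(P')\le0. \tag{3.11}
$$

*Step 3: blow-up.* On the unit ball of $\mathbb R^{1+d}$ define

$$
U_h(E)=\frac{U(P_h+\vartheta E)-U(P_h)-\vartheta q_h\cdot E}{\vartheta^2},\qquad W_h(F)=\frac{W(R_h+\vartheta F)-W(R_h)-\vartheta r_h\cdot F}{\vartheta^2}.
$$

These functions are bounded by (3.5), and $U_h$ and $-W_h$ are uniformly semiconvex. Along a subsequence they converge locally uniformly to functions $\hat U$ and $\hat W$ that vanish at $0$. With $M=D^2\Psi(P_\lambda,R_\lambda)$, maximality gives

$$
\hat U(E)-\hat W(F)\le\tfrac12M(E,F)\cdot(E,F). \tag{3.12}
$$

Evaluate the derivatives of $\psi$ at the point corresponding to $(P_\lambda,R_\lambda)$. We claim that, in the viscosity sense,

$$
\begin{aligned}
\tfrac12\operatorname{tr}\big(\sigma\sigma^*(P_*)D_x^2\hat U\big)&\ge\alpha:=\psi_t-b(P_*)\cdot D\psi-f(P_*),\\
\tfrac12\operatorname{tr}\big(\sigma\sigma^*(R_*)D_y^2\hat W\big)&\le\beta:=-\psi_s-b(R_*)\cdot D\psi-f(R_*).
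\end{aligned} \tag{3.13}
$$

Let $\hat U-\phi$ have a strict local maximum at $E_0$. Then $U_h-\phi$ attains its maximum over a fixed neighbourhood of $E_0$ at points $E_h\to E_0$. Put $P=P_h+\vartheta E_h$. Since $\ell/\vartheta\to0$, (3.3) gives, for $e\in\mathbb K$ with $|e|\le\ell$,

$$
u^h(t',x'+e)-u^h(P')\le q_h\cdot(0,e)+\vartheta^2\big[\phi\big(E_h+(0,e)/\vartheta\big)-\phi(E_h)\big].
$$

Multiplying by $\mu_e(P')$ and summing, we get

$$
A_hu^h(P')\le\tfrac12\operatorname{tr}\big(\sigma\sigma^*(P_*)D^2_x\phi(E_0)\big)+o(1).
$$

The optimality of $P'$ also gives $u^h(P'+E)-u^h(P')\le(P'-P)\cdot E/\lambda+|E|^2/(2\lambda)$. Take $E=(-h,e)$, average with the weights $p_e(hb(P'))$, and use (3.7):

$$
\frac{u^h(P')-\tilde u^h(t'-h,\,x'+hb(P'))}{h}\ge\psi_t-b(P_*)\cdot D\psi-o(1).
$$

Together with (3.11), these two estimates prove the first line of (3.13).

Next let $\hat W-\phi$ have a strict local minimum at $F_0$. Then $W$ is touched from below, at some $R\in B(R_h,\vartheta)$, by a smooth function with gradient $r_h+O(\vartheta)$ and Hessian $D^2\phi(F_0)+o(1)$. By (3.3), a translate of this function touches $w$ from below at $R'$. Since $r_h\to(-\psi_s,D\psi)$, (3.10) proves the second line.

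*Step 4: conclusion for $\overline u$.* Apply the theorem on sums [5, Theorem 3.2] to (3.12). For each $\varepsilon>0$ it provides matrices $X,Y$ with

$$
(0,X)\in\overline J^{2,+}\hat U(0),\qquad(0,Y)\in\overline J^{2,-}\hat W(0),\qquad\operatorname{diag}(X,-Y)\le M+\varepsilon M^2 .
$$

Evaluate the last inequality on the vectors $\big((0,\sigma_j(P_*)),(0,\sigma_j(R_*))\big)$, sum over $j$, use (3.13), and let $\varepsilon\to0$. This gives

$$
\alpha-\beta\le\tfrac12\operatorname{tr}\big[(\sigma(P_*)-\sigma(R_*))(\sigma(P_*)-\sigma(R_*))^*D^2\psi\big].
$$

Letting $\lambda\to0$ and using (3.4), we obtain (2.2) at $(t_0,s_0,z_0)$.

*Step 5: the lower limit.* Let $u$ be a subsolution, and take a test for $(u,\underline u)$ with $\psi_s\ge a>0$ on $Q$. Repeat Step 1, with $U$ the sup-convolution of $u$ and $W$ the inf-convolution of $u^h$ over the nodes. In Step 2, use the pair $(P+(0,\xi),\,R+(-h,e))$. In place of (3.8) we get

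$$
u(t',x'+\xi)-u(P')\le\tilde u^h(s'-h,y'+\xi')-u^h(R')-ah+o(h). \tag{3.14}
$$

Since $u(P')\le H^\chi u(P')$, this implies $u^h(R')<H^\chi_hu^h(s'-h,y')$. The scheme therefore gives

$$
S_hu^h(R')\ge0,\qquad u^h(R')\ge H^c_hu^h(s'-h,y').
$$

Applying (3.14) to each $\xi\in\mathcal U$ and its approximant now gives $u(P')>H^cu(P')$. So $\phi_t-\mathcal L\phi-f\le0$ at $P'$ for every smooth $\phi$ touching $u$ from above there.

These are the counterparts of (3.10) and (3.11). The two arguments of Step 3, exchanged and with signs reversed, again give (3.13). Step 4 is unchanged. ∎

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, problem (1.1) has exactly one admissible solution $u$. It extends continuously to $t=T$, and $\max_{\text{nodes}}|u^h-u|\to0$ as $h\to0$. In particular, the limit does not depend on the stencils or on the discrete impulse sets.*

*Proof.* Proposition 3.1 and Theorem 2.1 give $\overline u\le\underline u$. Hence $u^h$ converges locally uniformly on $[0,T)\times\mathbb T$ to an admissible solution, which is unique by Theorem 2.1. To include $t=T$, extend the coefficients and stencils to $[0,2T]$ by their values at $T$, and apply the same result. ∎

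## 4 Computation of the extremal solutions

For $K\in\mathbb R$, let $u^h[f+K]$ solve (3.2) with running reward $f+K$, and put

$$
u_K=\lim_{h\to0}u^h[f+K]-Kt .
$$

Each $u_K$ solves (1.1) with the original reward $f$.

**Theorem 4.1.** *Under Assumptions 2.1 and 3.1:*

1. *If $K\le K'$, then $0\le u_K-u_{K'}\le(K'-K)t$.*
2. *As $K\to+\infty$, $u_K$ decreases to the pointwise infimum of all solutions. As $K\to-\infty$, it increases to their pointwise supremum.*
3. *Suppose also that $b,\sigma,f$ do not depend on $t$, that $g\in C^2$, and that $c,\chi\ge k>0$. If $\mathcal Lg+f+K\ge0$, then $u_K$ is the smallest solution. If $\mathcal Lg+f+K\le0$, it is the largest.*

*Proof.* (1) The function $u^h[f+K]$ is nondecreasing in $K$. The function $u^h[f+K]-Kt$ solves (3.2) with reward $f$ and costs $c+Kh$ and $\chi-Kh$. This lowers both obstacles by $Kh$, so the latter function is nonincreasing in $K$. Let $h\to0$.

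(2) Let $w$ be a solution. Then $w+Ks$ is a solution for the reward $f+K$, and

$$
\Phi[u_K+Kt,\;w+Ks]=\Phi[u_K,w]+K(t-s).
$$

The function $\mathcal G$ does not depend on $K$. By admissibility, $(u_K,w)$ passes every test with $\psi_t>-K$.

Let $u_\infty=\inf_Ku_K$. By compactness of $\mathbb T$, $\Phi[u_K,w]$ decreases to $\Phi[u_\infty,w]$. A strict finite local maximum of $\Phi[u_\infty,w]-\psi$ is therefore a limit of local maxima of $\Phi[u_K,w]-\psi$. So $(u_\infty,w)$ passes every test, and Lemma 2.1 gives $u_\infty\le w$. Since each $u_K$ is a solution, $u_\infty$ is the infimum of all solutions.

Likewise $(w,u_K)$ passes every test with $\psi_s>K$, which gives the limit as $K\to-\infty$.

(3) By (1), it suffices to treat strict inequalities. Let $\mathcal Lg+f+K\ge3\theta>0$, and put $g_\varepsilon=(1-\varepsilon)g$. For small $\varepsilon>0$,

$$
\mathcal Lg_\varepsilon+f+K\ge2\theta,\qquad H^cg_\varepsilon+\varepsilon k\le g_\varepsilon\le H^\chi g_\varepsilon-\varepsilon k .
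$$

Run the scheme from $g_\varepsilon$ with reward $f+K$, using a time-independent stencil, as Theorem 3.1 permits. For small $h$, the function $g_\varepsilon+\theta t$ is a discrete subsolution at $t=h$. So the first step increases the solution by at least $\theta h$. By Lemma 3.1 and time homogeneity, every step does.

Let $h\to0$ and then $\varepsilon\to0$. For $v=u_K+Kt$, we find that $v-\theta t$ is nondecreasing in $t$. If $w$ is any solution for the reward $f+K$, every test for $(v,w)$ then has $\psi_t\ge\theta$, and so is passed. Lemma 2.1 gives $v\le w$.

The other case is symmetric, using the supersolution $g_\varepsilon-\theta t$. ∎

**Corollary 4.1.** *Under Assumption 2.1, problem (1.1) has a unique solution if and only if $u_K$ does not depend on $K$. Otherwise it has a continuum of solutions.*

*Proof.* The first claim follows from (2), and the second from the continuity in (1). ∎

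**Remark 4.1.** In Section 2.3, take a grid containing $0$ and $\pi$, and impulse sets containing the grid. Then (2.1) solves the scheme with reward $f+K$ exactly, so $u_K=v_K-Kt$ for $|K|\le1$. Errors of order $h$ in the costs can thus change the limit. This is why Assumption 3.1 asks for $\omega=o(h)$.

**Remark 4.2.** The experiment of [8] has $g=0$ and $f\le0$. For periodic time-independent data with these signs and positive costs, (3.2) computes the largest solution. After adding a constant that makes $f\ge0$, it computes the smallest. The experiment itself is not covered, since it uses non-periodic data and the corrected scheme (5.2) below.

## 5 Examples of divergence

### 5.1 The correction term

For $b=0$, the correction of [8, Remark 3.2] adds $h(A_hu+\hat f)$ to both obstacles, where $\hat f$ is the part of the reward treated as uncontrolled. The choice $\hat f=f$ gives

$$
v^h(t,\cdot)-hA_hv^h(t,\cdot)-hf=\mathcal T_hv^h(t-h,\cdot),\qquad\mathcal T_h\phi=\min\{\max[\phi,H^c_h\phi],H^\chi_h\phi\}. \tag{5.1}
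$$

The choice $\hat f=0$, which is the one implemented in [8], gives

$$
u^h(t,\cdot)-hA_hu^h(t,\cdot)=\min\big\{\max[u^h(t-h,\cdot)+hf,\;H^c_hu^h(t-h,\cdot)],\;H^\chi_hu^h(t-h,\cdot)\big\}. \tag{5.2}
$$

Both satisfy a discrete comparison principle, because $(I-hA_h)^{-1}$ preserves order.

**Theorem 5.1.** *Let $d=1$, $b=0$, $g=0$ and $T>0$, and let $\sigma\ge0$ be constant. There are a smooth periodic reward $f$ and smooth, periodic, even, positive, strictly subadditive costs $c,\chi$ with the following property. For the three-point stencil and any meshes satisfying Assumption 3.1, the solution of (5.1) satisfies $v^h(T,\cdot)\ge T/4$ along one sequence $h\to0$, and $v^h(T,\cdot)\le-T/4$ along another.*

For the same data, (3.2) converges by Theorem 3.1.

*Proof. Step 1: the data.* The period is $7$. Write $\|x\|=\operatorname{dist}(x,\mathbb Z)$, $r(x)=\cos2\pi x$ and $\rho(x)=|\cos\pi x|$. Choose smooth $7$-periodic functions $m$ and $\gamma$, with values in $[-1,1]$, such that

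- $m=1$ on $[-\frac32,\frac32]$ and $m(x+\frac72)=-m(x)$;
- $\gamma=1$ on $[-1,1]$ and $\gamma=-1$ on $[\frac32,\frac{11}2]$.

Put $f=r+2m$, so that $f(x+\frac72)=-f(x)$. Fix $k\in(0,T/8)$ with $k\sigma^2\max|\gamma''|\le\frac15$.

Let $\zeta_j=2^{-4-j^2}$ for $j\ge0$. For $j\ge1$, let $\kappa_j:\mathbb R\to[0,1]$ be smooth, even and $1$-periodic, equal to $0$ for $\|\xi\|\le\zeta_j$ and to $1$ for $\|\xi\|\ge2\zeta_j$. Choose positive numbers $a_1,h_1,a_2,h_2,\dots$, in this order, with $T/h_j\in\mathbb N$ and

$$
a_j\|\kappa_j\|_{C^j}\le2^{-j-1}k,\qquad\delta_j:=10h_j/\zeta_{j-1}\le a_j,\qquad a_{j+1}\le h_j/2 .
$$

Set

$$
c=k+\sum_{j\text{ odd}}a_j\kappa_j,\qquad\chi=k+\sum_{j\text{ even}}a_j\kappa_j .
$$

These costs are smooth and take values in $[k,3k/2]$, so they are strictly subadditive. Note also that $\sum_{i>j}a_i\le h_j$.

*Step 2: a barrier.* Let $j$ be even and large, and write $h=h_j$ and $\delta=\delta_j$. Then $c(0)=k$, $c(\pm\zeta_{j-1})\le k+h$, and $\chi(\eta)\ge k+\delta$ for $\|\eta\|\ge2\zeta_j$. Define

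$$
\phi=\delta\rho+\big(k\gamma+h(r+\tfrac54)\big)^+ .
$$

We have $0\le\phi\le2k$. The function $\phi$ is Lipschitz and semiconvex uniformly in $j$, so (3.1) applies.

Since $\phi\ge\delta\rho$, treating $\|\eta\|\ge2\zeta_j$ and $\|\eta\|<2\zeta_j$ separately gives $H^\chi\phi\ge k+\delta\rho-2\pi\delta\zeta_j$. As $\zeta_j/\zeta_{j-1}\to0$,

$$
H^\chi_h\phi\ge k+\delta\rho-o(h). \tag{5.3}
$$

For $\zeta\in\{0,\pm\zeta_{j-1}\}$, choose $\xi\in\zeta+\mathbb Z$ with $x+\xi\in[-1,1]$. This gives

$$
H^c\phi(x)\ge\delta\rho(x+\zeta)+h\big(r(x+\zeta)+\tfrac54\big)+k-c(\zeta).
$$

If $\|x\|\le\frac18$, take $\zeta=0$ and use $2r(x)\ge\sqrt2$. Otherwise take $\zeta=\pm\zeta_{j-1}$, directed towards a nearest integer. Then $\rho(x+\zeta)-\rho(x)\ge\pi\zeta_{j-1}\sin\frac\pi{16}\ge\zeta_{j-1}/2$, so the right side is at least $\delta\rho(x)+4h$. In both cases,

$$
H^c_h\phi\ge\delta\rho+h\big(\tfrac{13}5-r\big)-o(h). \tag{5.4}
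$$

*Step 3: the barrier is a subsolution.* Put $J=\frac12-A_h\phi-f$. We show that $\phi+hJ\le\mathcal T_h\phi$ at each grid point $x$.

Suppose first that $k\gamma+h(r+\frac54)\ge0$ at $x$. Then $\gamma(x)>-1$, so $m(x)=1$. Also $A_h\phi(x)\ge-\frac1{10}-o(1)$. Hence $J\le-\frac75-r+o(1)<0$, and

$$
\phi+hJ\le k+\delta\rho-\tfrac3{20}h+o(h).
$$

So $\phi+hJ$ is below $\phi$ and, by (5.3), below $H^\chi_h\phi$.

In the other case $\phi(x)=\delta\rho(x)$, so $A_h\phi(x)\ge\delta A_h\rho(x)\ge-o(1)$. Hence $J\le\frac52-r+o(1)$. By (5.3) and (5.4), $\phi+hJ$ is below both $H^\chi_h\phi$ and $H^c_h\phi$.

Thus $\phi-2k+t/2$ is a subsolution of (5.1) that starts below $0$. It follows that $v^h(T,\cdot)\ge T/2-2k\ge T/4$.

*Step 4: odd $j$.* Consider $-v^h(t,x+\frac72)$ on the shifted grid. Since $\max\{\min[A,B],C\}\ge\min\{\max[A,C],B\}$, it is a supersolution of (5.1) with the same $f$ and with the two players' costs and impulse sets exchanged. Steps 2 and 3 apply to the exchanged costs for large odd $j$. They give $v^{h_j}(T,\cdot)\le-T/4$. ∎

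**Corollary 5.1.** *For $d=2$, there are smooth periodic coefficients and payoffs with a uniformly elliptic diffusion, and smooth positive costs on $\mathcal U=\mathcal V=\mathbb R\times\{0\}$, for which (5.2) with the five-point stencil diverges.*

*Proof.* Take $f,c,\chi,v^h$ from Theorem 5.1 with $\sigma=1$, and keep the same meshes. Choose $\Lambda$ with $2\pi\Lambda\in7\mathbb N$ and $\Lambda^2\ge200T$, and put $\theta=1-\cos(x_2/\Lambda)$. Consider the game with zero running reward and

$$
\sigma=\operatorname{diag}\big(1,\sqrt{f(x_1)+4}\big),\qquad g=2\Lambda^2\theta .
$$

Here $1\le f+4\le7$. Define

$$
v_-=v^h(t,x_1)+4t+(2\Lambda^2-7t)\theta-\frac{25Tt}{\Lambda^2},\qquad v_+=v^h(t,x_1)+4t+2\Lambda^2\theta+\frac{25Tt}{\Lambda^2}.
$$

The operator $\mathcal T_h$ commutes with adding functions of $x_2$, and the second difference quotient of $\theta$ is $(1-\theta)/\Lambda^2+o(1)$. Divided by $h$, the residuals of $v_-$ and $v_+$ in (5.2) are therefore

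$$
(f-3)\theta+\frac{7t(f+4)(1-\theta)}{2\Lambda^2}-\frac{25T}{\Lambda^2}+o(1)<0,\qquad(f+4)\theta+\frac{25T}{\Lambda^2}+o(1)>0 .
$$

So $v_-\le u^h\le v_+$ for small $h$. At $x_2=0$ this gives $|u^h(T,x_1,0)-4T-v^h(T,x_1)|\le T/8$, and Theorem 5.1 shows that $u^h$ diverges. ∎

### 5.2 Non-periodic data

**Proposition 5.1.** *On $\mathbb R$, let $b=\sigma=0$, $\mathcal U=\mathcal V=\{1\}$, $c=\chi=1$, $T=3$, $f=\cos\pi x$ and $g=\sin\log\log(e+x^2)$. Then $[\mathbf H_g]$ holds, but on grids containing $\mathbb Z$ the values $u^h(T,0)$ of (3.2) diverge.*

*Proof.* Condition $[\mathbf H_g]$ follows from $|g'|<1$. For $u^n_i=u^h(nh,i)$, the scheme reads

$$
u^n_i=\min\{\max[u^{n-1}_i+(-1)^ih,\;u^{n-1}_{i+1}-1],\;u^{n-1}_{i+1}+1\}.
$$

For every $1$-Lipschitz function $\Theta$, the array $\Theta((i+n)h)-\mathbf 1_{\{i\text{ odd}\}}$ solves this recursion. Moreover, $u_0^N$ is a nondecreasing function of $g(0),\dots,g(N)$.

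Let $\varepsilon_h=\max_{1\le y\le3}|g(y/h)-g(1/h)|$, which tends to $0$. Compare $u$ with the solutions given by

$$
\Theta(y)=\min\{g(1/h)-\varepsilon_h,\;y-2\}\quad\text{and}\quad\Theta(y)=1+\max\{g(1/h)+\varepsilon_h,\;2-y\}.
$$

We obtain $g(1/h)-\varepsilon_h\le u^N_0\le1+g(1/h)+\varepsilon_h$. Since $g(N/3)$ clusters at both $1$ and $-1$, we have $\limsup u^N_0\ge1$ and $\liminf u^N_0\le0$. ∎

## 6 Conclusion

For periodic data and time-independent costs, under Assumptions 2.1 and 3.1, the explicit-impulse scheme converges whether or not the HJBI inequality has a unique solution. Its limit is the admissible solution, and shifts of the running reward recover the envelopes of all solutions. Once the diffusion or the reward is allowed to run during an impulse, convergence can fail.

We have not proved a rate of convergence, nor identified the limit with the value of a continuous-time game. Two further questions remain open:

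1. Does the corrected scheme (5.2) always converge in dimension one?
2. Which conditions on non-periodic data or time-dependent costs preserve Theorem 3.1?
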